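# ON THE NUMBER OF LINEAR DISCRIMINANT FUNCTIONS NEEDED FOR TWO CATEGORIES WITH KNOWN MEAN VECTORS AND COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## Summary

Two categories in $R^k$ are specified only by their mean vectors (distinct) and covariance matrices (nondegenerate), and independent observations are taken. We ask what fraction of the minimax error exponent can always be kept when each observation is first replaced by $m$ well chosen linear functions of it. For assigning two samples of equal size, one from each category, the answer is $m/(m+1)$ for every $m$: this fraction is guaranteed in all dimensions, and no larger one is. For classifying one sample, the answer is again $m/(m+1)$ when $m=1$ or $m$ is sufficiently large. For the other $m$ it lies between $\max\{1/2,(m-3)/(m+1)\}$ and $m/(m+1)$. When one error probability is held at a fixed level, the answer depends on the dimension and is $m/k$ for $m\le k$.

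## 1. Introduction

Let the distribution $F_i$ of the category $C_i$ $(i=1,2)$ be an unknown member of the class $\mathcal F_i$ of all distributions on $R^k$ with mean vector $\mu_i$ and positive definite covariance matrix $\Sigma_i$. We assume $\delta=\mu_1-\mu_2\ne0$. Write $e_i(\phi,F)$ for the error probability under $C_i$ of a possibly randomized procedure $\phi$, and put

$$\Delta=2\max_{d\neq0}\frac{|d'\delta|}{\sqrt{d'\Sigma_1d}+\sqrt{d'\Sigma_2d}} .$$

For one observation, Nishi [12] proved that the minimax error probability of linear procedures is $(1+\Delta^2/4)^{-1}$. By a theorem of Isii and Taga [9], the minimax expected error probability of all procedures, for equal apriori probabilities, is half of this. Both values are unchanged if the observation $x$ is replaced by the best single linear function $d'x$. For $n$ observations and $\Sigma_1=\Sigma_2$, Nishi ([12], Cor. 3.1) gave the bound $(1+n\Delta^2/4)^{-1}$ for a linear procedure based on the sample mean.

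With independent observations, nonlinear procedures make the error probabilities decrease exponentially. Is one linear function of each observation then still enough? If not, how many are needed? We consider three problems.

(a) A sample of $n$ independent observations comes from one of the categories. Its exponent is $E=\lim -n^{-1}\log\inf_\phi\sup_F\max_i e_i(\phi,F)$.

(b) Two independent samples of size $n$ come one from each category, and we must decide which is which. The exponent, defined in the same way, is denoted by $2B$.

(c) In problem (a) we require $\sup_F e_1\le\alpha$, with $0<\alpha<1$ fixed. The exponent of the least possible $\sup_F e_2$ is denoted by $K$.

Let $D$ be a matrix with $k$ rows and linearly independent columns. Let $E_D,B_D,K_D$ be the exponents for procedures that use only $D'x$ from each observation $x$, and let $E_m,B_m,K_m$ be their suprema over all $D$ with at most $m$ columns. The ratio $E/E_m$ is asymptotically the factor by which the reduction increases the necessary sample size.

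The exponents are least values of divergences over $\mathcal F_1\times\mathcal F_2$. In particular $e^{-B}$ is the largest Hellinger affinity, the quantity underlying the tests of Goldenshluger et al. [6]. For $k=1$, Nishiyama [13] showed that these least values are attained by two-point distributions. Bach [2], [3] gave spectral lower bounds for divergences in terms of moment matrices, and in [3] proposed choosing features by maximizing such a bound. Gül [8] and Magesh et al. [10] constructed robust tests for moment classes by numerical optimization. For normal categories, projections maximizing a divergence are studied by Chen and Kortje [4]. The closest result on the fraction retained seems to be that of Pensia et al. [14], on quantizing two known distributions to a fixed number of levels. There the retained fraction of the squared Hellinger distance can be arbitrarily small. We know of no earlier determination of this fraction for linear reductions of moment classes.

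We shall prove (Theorems 3.1–3.3) that, with the infima taken over all dimensions and all moments,

$$\inf\frac{B_m}{B}=\frac m{m+1}\qquad\text{for every } m\ge1, \tag{1.1}$$

$$\inf\frac{E_m}{E}=\frac m{m+1}\qquad\text{for } m=1\text{ and for every } m\ge m_0, \tag{1.2}$$

where $m_0$ is an absolute constant. The $m_0$ given by our proof is very large. For $2\le m<m_0$ we obtain only bounds on the infimum in (1.2), namely those stated in the Summary. All the lower bounds are achieved with directions

$$d(t)=\{t\Sigma_1+(1-t)\Sigma_2\}^{-1}\delta,\qquad 0<t<1,$$

from the family of Anderson and Bahadur [1]. Problem (c) behaves quite differently. In each dimension $k$ we have (Theorem 4.1)

$$\inf\frac{K_m}{K}=\frac mk,\qquad 1\le m\le k. \tag{1.3}$$

## 2. Error exponents

This section is preparatory. Its devices, simultaneous diagonalization of the moment matrices and mixing of least squares problems, are those used by Bach [2], [3]. We give proofs in the form needed later. Lemma 2.1 and Theorem 2.1 remain valid when $\delta=0$.

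For a quadratic function $g$, let $\langle g\rangle_i$ be its expectation, which is the same for all $F_i\in\mathcal F_i$. Put

$$H(t)=\{1+t(1-t)\,\delta'd(t)\}^{-1},\qquad 0\le t\le1 .$$

Give the categories probabilities $t$ and $1-t$, with $0<t<1$, and regress the indicator of $C_1$ on $x$. This yields

$$t(1-t)H(t)=\min_{v\ \text{affine}}\{t\langle(1-v)^2\rangle_1+(1-t)\langle v^2\rangle_2\}, \tag{2.1}$$

the minimum being attained only at

$$v_t(x)=t+t(1-t)H(t)\,d(t)'\{x-t\mu_1-(1-t)\mu_2\}. \tag{2.2}$$

LEMMA 2.1. *There are probability vectors $p=(p_j)$ and $q=(q_j)$, with at most $k+1$ components, all positive, such that*

$$H(t)=\sum_j\frac{p_jq_j}{tp_j+(1-t)q_j}. \tag{2.3}$$

*Moreover, two distributions with masses $p_j$ and $q_j$ on suitable common points are limits in total variation of members of $\mathcal F_1$ and $\mathcal F_2$, respectively.*

PROOF. Choose a basis $\ell_0,\dots,\ell_k$ of the affine functions which is orthogonal for both inner products $\langle uv\rangle_i$, with $\langle\ell_j^2\rangle_2=1$ and $\langle\ell_j^2\rangle_1=\lambda_j>0$. Write $1=\sum c_j\ell_j$. For $j\in J=\{j\mid c_j\ne0\}$ put $q_j=c_j^2$ and $p_j=\lambda_jq_j$. Then $\sum p_j=\sum q_j=1$, and minimizing (2.1) coordinatewise gives (2.3).

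The map $x\mapsto(\ell_j(x))$ is a bijection onto the hyperplane $\sum c_j\ell_j=1$. Let $(\ell_j)_{j\in J}$ equal $c_j^{-1}$ times the $j$-th unit vector with probability $p_j$ (respectively $q_j$). Let the other coordinates be independent of these and of one another, have mean $0$ and variance $\lambda_j$ (respectively $1$), and vanish with probability $1-\varepsilon$. All products $\ell_i\ell_j$ then have the required expectations, so the distribution of $x$ belongs to $\mathcal F_1$ (respectively $\mathcal F_2$). Now let $\varepsilon\to0$. q.e.d.

We call $(p,q)$ a canonical pair and keep the notation $\lambda_j=p_j/q_j$. For $0<s<1$ let $\beta_s$ be the distribution on $(0,1)$ with density $\pi^{-1}\sin(\pi s)\,t^{-s}(1-t)^{s-1}$. Euler's beta integral gives

$$a^sb^{1-s}=\int\frac{ab}{ta+(1-t)b}\,d\beta_s(t),\qquad a,b>0. \tag{2.4}$$

Hence

$$Z(s)\equiv\sum_j q_j\lambda_j^s=\int H\,d\beta_s . \tag{2.5}$$

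THEOREM 2.1. *The three exponents exist, and*

$$E=-\log\min_{0<s<1}Z(s),\qquad B=-\log Z(1/2),\qquad K=\sum_jp_j\log\lambda_j=\int_0^1\frac{1-H(t)}t\,dt .$$

PROOF. For testing $p$ against $q$, these values of $E$ and $K$ are the best exponents, by Chernoff's theorem and Stein's lemma ([5], Chap. 11). For $p\times q$ against $q\times p$, Chernoff's exponent is $-\log\min_sZ(s)Z(1-s)=-2\log Z(1/2)$. By Lemma 2.1, applied for each fixed $n$, no procedure for the moment classes does better.

Conversely, fix $s$ and define

$$G_1=\int\frac{(1-v_t)^2}{1-t}\,d\beta_s,\qquad G_2=\int\frac{v_t^2}{t}\,d\beta_s .$$

These integrals converge by (2.2) and are quadratic in $x$. By (2.1), $\langle G_1\rangle_1+\langle G_2\rangle_2=Z(s)$. For every real $v$,

$$\frac{a(1-v)^2}{1-t}+\frac{bv^2}t\ge\frac{ab}{ta+(1-t)b}.$$

Thus $aG_1+bG_2\ge a^sb^{1-s}$ for all $a,b>0$. It follows that $G_i>0$, and we may take $a=s/G_1$, $b=(1-s)/G_2$. With $g_i=G_i/\langle G_i\rangle_i$, the inequality of the arithmetic and geometric means then gives $g_1^sg_2^{1-s}\ge1/Z(s)$.

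Let $W_i$ be the product of the values of $g_i$ over the sample. It has mean $1$ under $C_i$, and $W_1^sW_2^{1-s}\ge Z(s)^{-n}$. We apply Markov's inequality to the following procedures.

In (a), choose the category with the smaller $W_i$. Both errors are at most $Z(s)^n$.

In (b), take $s=1/2$ and choose the assignment with the smaller of $W_1\tilde W_2$ and $W_2\tilde W_1$, where the tilde refers to the second sample. Both errors are at most $Z(1/2)^{2n}$.

In (c), choose $C_1$ if $W_1\le1/\alpha$. Then $e_1\le\alpha$ and $e_2\le\{\alpha^{-s}Z(s)^n\}^{1/(1-s)}$. The exponent of this bound tends to $\sum p_j\log\lambda_j$ as $s\to1$.

Finally, (2.3) gives $1-H(t)=t(1-t)\sum q_j(\lambda_j-1)^2/(t\lambda_j+1-t)$. The integral for $K$ is therefore Taylor's formula for $\lambda\log\lambda$ at $\lambda=1$. q.e.d.

As $F_i$ ranges over $\mathcal F_i$, the distribution of $D'x$ ranges over all distributions with mean vector $D'\mu_i$ and covariance matrix $D'\Sigma_iD$. Indeed, the residual of the regression of $x$ on $D'x$ may be taken independent of $D'x$. So Theorem 2.1 applies to the reduced problem, whose functions we denote by $H_D$ and $Z_D$. From (2.1) and (2.2), for $0<t<1$,

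$$H_D(t)\ge H(t),\quad\text{with equality if and only if $d(t)$ is in the column space of $D$.} \tag{2.6}$$

This turns the choice of $D$ into a problem of rational approximation. Let $\mathcal R_m$ be the class of functions $a+b\lambda+\sum_{i=1}^m b_i/(\lambda+\tau_i)$ with real coefficients and all $\tau_i>0$.

LEMMA 2.2. *Let $0<\sigma<1$. If $r\in\mathcal R_m$ and $r(\lambda)\ge\lambda^\sigma$ for all $\lambda>0$, then some $D$ consisting of at most $m$ of the vectors $d(t)$ satisfies*

$$Z_D(\sigma)\le\sum_jq_jr(\lambda_j).$$

PROOF. Put $t_i=1/(1+\tau_i)$. Then $r$ is a linear combination of $1$, $\lambda$ and the functions $\lambda/(t_i\lambda+1-t_i)$. By (2.3), the sum $\sum q_jr(\lambda_j)$ depends on the canonical pair only through $H(t_1),\dots,H(t_m)$. Take for $D$ a maximal linearly independent set among the $d(t_i)$. By (2.6) the sum has the same value for a canonical pair of the reduced problem, where it is at least $Z_D(\sigma)$. q.e.d.

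## 3. Dimension-free inequalities

Throughout this section $N=m+1$.

THEOREM 3.1. *For every $m\ge1$ we have $B_m\ge\dfrac m{m+1}B$.*

PROOF. Put $z=Z(1/2)<1$ and $\kappa=z^{-1/N}$. Let $u_j=(2j-m)h$, $j=0,\dots,m$, where $h>0$ is determined by

$$\kappa^m=\frac1N\sum_je^{u_j}=\frac{\sinh Nh}{N\sinh h}.$$

Expanding $(\cosh h\pm\sinh h)^N$ gives $\sinh Nh\ge N\cosh^mh\,\sinh h$, so $\kappa\ge\cosh h$. Put $A=\kappa^{-m}/N=1/\sum\cosh u_j$.

We use a one-sided variant of Newman's approximation [11] to the absolute value. With $\xi=\sqrt\lambda=e^u$, let

$$r(\lambda)=\xi\,\frac{P(\xi)+P(-\xi)}{P(\xi)-P(-\xi)},\qquad P(\xi)=\prod_{j=0}^m(\xi+e^{u_j})^2 .$$

This is a ratio of polynomials in $\lambda$ of degrees $m+1$ and $m$. The denominator $\{P(\xi)-P(-\xi)\}/\xi$ vanishes at the $m$ distinct points $\lambda=-\tau<0$ at which $\sum_j\arctan(\sqrt\tau\,e^{-u_j})$ equals $\pi/2,\pi,\dots,m\pi/2$. Hence $r\in\mathcal R_m$. Moreover

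$$f(u)\equiv\frac{r(\lambda)}{\sqrt\lambda}=\frac{1+b^2}{1-b^2}\ge1,\qquad b=\prod_j\tanh\frac{u-u_j}2 .$$

We claim that for all $u$

$$f(u)\le\frac mN\kappa+A\cosh u. \tag{3.1}$$

If $|u|\le mh$, keep in $b$ only the factors of the two consecutive $u_j$ enclosing $u$. Since $\log\tanh$ is concave, $|b|\le\tanh^2(h/2)$. Therefore

$$f(u)\le\frac12\Big(\cosh h+\frac1{\cosh h}\Big)\le\frac12\Big(\kappa+\frac1\kappa\Big)\le\frac mN\kappa+\frac{\kappa^{-m}}N .$$

The last inequality is an equality at $\kappa=1$, and for $\kappa\ge1$ the derivatives of its two sides satisfy $(1-\kappa^{-2})/2\le(m/N)(1-\kappa^{-N})$. This proves (3.1) for $|u|\le mh$.

If $u>mh$, write $f=\coth\sum\varphi_j$, where $\varphi_j=\log\coth\{(u-u_j)/2\}>0$. Then $-\varphi_j'=\sinh\varphi_j=1/\sinh(u-u_j)$. Pairing $u_j$ with $-u_j$, we get

$$\sum_j\sinh\varphi_j=\sum_j\frac{\sinh u\cosh u_j}{\sinh^2u-\sinh^2u_j}\ge\frac1{A\sinh u}.$$

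Since $\sinh$ is superadditive on $(0,\infty)$,

$$f'(u)=\frac{\sum\sinh\varphi_j}{\sinh^2\sum\varphi_j}\le\frac1{\sum\sinh\varphi_j}\le A\sinh u .$$

Thus $f-A\cosh u$ is nonincreasing for $u\ge mh$. As $f$ is even, (3.1) follows.

We have shown that $\sqrt\lambda\le r(\lambda)\le(m/N)\kappa\sqrt\lambda+A(1+\lambda)/2$. Lemma 2.2 now gives $Z_D(1/2)\le(m/N)\kappa z+A=z^{m/N}$. q.e.d.

For problem (a) we must approximate other powers of $\lambda$. The following lemma is a form of the classical error estimate for multipoint Padé approximants (cf. Gonchar and López [7]). For $0<\sigma<1$ put

$$\psi(y)=(1-\sigma)e^{-\sigma y}+\sigma e^{(1-\sigma)y}.$$

By convexity, $1\le\psi(y)\le\cosh y$. Also $\psi(y)\le e^{-\sigma y}$ for $y\le0$, and $\psi(y)\le e^{(1-\sigma)y}$ for $y\ge0$.

LEMMA 3.1. *For any real nodes $y_0,\dots,y_l$ $(1\le l\le m$, repetitions allowed$)$ there is $r\in\mathcal R_m$ such that, for every $i$ and every $\lambda=e^y$,*

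$$0\le\frac{r(\lambda)}{\lambda^\sigma}-1\le\{\psi(y-y_i)-1\}\prod_{j\ne i}\tanh^2\frac{y-y_j}2 . \tag{3.2}$$

*In particular $\lambda^\sigma\le r(\lambda)\le\lambda^\sigma\min_i\psi(y-y_i)$.*

PROOF. Put $a_j=e^{y_j}$ and $\gamma=\pi^{-1}\sin\pi\sigma$. The tangent to $\lambda^\sigma$ at $a_i$ is $T_i(\lambda)=\lambda^\sigma\psi(y-y_i)$. From $\lambda^\sigma=\gamma\int_0^\infty\lambda\tau^{\sigma-1}(\lambda+\tau)^{-1}d\tau$ we obtain

$$T_i(\lambda)-\lambda^\sigma=(\lambda-a_i)^2\int_0^\infty\frac{\gamma\,\tau^\sigma\,d\tau}{(\tau+a_i)^2(\lambda+\tau)}. \tag{3.3}$$

The measure $dw=\gamma\tau^\sigma\prod_j(\tau+a_j)^{-2}d\tau$ on $(0,\infty)$ has finite moments up to order $2l$. Let $\rho[g]=\int g\,dw-\sum_{j=1}^lw_jg(\tau_j)$ be the remainder of its $l$-point Gauss quadrature. Here $w_j>0$, $\tau_j>0$, and $\rho$ vanishes on polynomials of degree less than $2l$. So for every polynomial $Q$ of degree $l$,

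$$Q(-\lambda)^2\,\rho\Big[\frac1{\lambda+\tau}\Big]=\rho\Big[\frac{Q(\tau)^2}{\lambda+\tau}\Big]. \tag{3.4}$$

Define $r(\lambda)=\lambda^\sigma+\rho[(\lambda+\tau)^{-1}]\prod_j(\lambda-a_j)^2$. Taking $Q=\prod_{j\ge1}(\tau+a_j)$ in (3.4), and using (3.3), we find

$$r(\lambda)=T_0(\lambda)-(\lambda-a_0)^2\sum_j\frac{w_jQ(\tau_j)^2}{\lambda+\tau_j}\in\mathcal R_m .$$

Taking $Q=\prod(\tau-\tau_j)$ gives $r\ge\lambda^\sigma$. Finally take $Q=\prod_{j\ne i}(\tau-a_j)$. Since $|\tau-a_j|\le\tau+a_j$, the right side of (3.4) is at most the integral in (3.3). This is the upper bound in (3.2). q.e.d.

THEOREM 3.2. (i) *For every $m\ge1$,*

$$E_m\ge\max\Big\{\frac E2,\ \ \frac{m-3}{m+1}E,\ \ \frac m{m+1}E-\log2\Big\}.$$

(ii) *There is an absolute constant $m_0$ such that $E_m\ge\dfrac m{m+1}E$ for all $m\ge m_0$.*

PROOF. Let $z=e^{-E}=Z(s)$. Interchanging the categories if necessary, we assume $s\le1/2$.

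(i) Put $a(\lambda)=H(t)^{1/2}(t\lambda+1-t)$ and apply Lemma 2.2 to $r=(a+\lambda/a)/2\ge\sqrt\lambda$. For $D=d(t)$ we obtain

$$z^2\le Z(1/2)^2\le Z_D(1/2)^2\le H(t)\le Z(1-t), \tag{3.5}$$

where the last step uses $t\lambda+1-t\ge\lambda^t$. Taking $t=1-s$ gives $E_1\ge E/2$.

The function $H$ is convex, $H(0)=H(1)=1$, and $H\ge z^2$. So $\log H$ has total variation at most $4E$. Choose $t_1,\dots,t_m$ dividing this variation into $N$ equal parts, and let the columns of $D$ be a basis for the span of the $d(t_i)$. The convex function $H_D$ agrees with $H$ at $0,t_1,\dots,t_m,1$. Hence $H_D\le e^{4E/N}H$, and (2.5) gives the second bound.

Next use Lemma 3.1 with $\sigma=s$, and let $Y>0$. If the least node is at most $-Y/s$ and the greatest is at least $Y/(1-s)$, the tangents at these two nodes give

$$r(\lambda)\le(1-s)\lambda^s+e^{-Y}(1-s+s\lambda)\quad\text{for $y$ outside the range of the nodes.} \tag{3.6}$$

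Take $N$ equally spaced nodes from $-Y/s$ to $Y/(1-s)$. Their spacing $\theta$ satisfies $s(1-s)\theta=Y/m$. Between two consecutive nodes, $r/\lambda^s$ is at most the larger of

$$\psi(s\theta)=e^{Y/m}\{1-(1-s)(1-e^{-s\theta})\},\qquad\psi(-(1-s)\theta)=e^{Y/m}\{1-s(1-e^{-(1-s)\theta})\}.$$

Hence

$$r(\lambda)\le e^{Y/m}\{1-s(1-e^{-Y/m})\}\lambda^s\quad\text{for $y$ in the range of the nodes.} \tag{3.7}$$

With $Y=mE/N$, (3.6) and (3.7) give $r\le e^{E/N}\lambda^s+e^{-Y}(1-s+s\lambda)$ everywhere. By Lemma 2.2, $Z_D(s)\le2z^{m/N}$, which is the third bound.

(ii) Now put $Y=mE/N+\log N$ and

$$U_t(\lambda)=\frac mNe^{E/N}\lambda^s+e^{-Y}(1-t+t\lambda).$$

Then $\sum q_jU_t(\lambda_j)=z^{m/N}$. By Lemma 2.2 it suffices to choose $\sigma$, $t$ and at most $N$ nodes so that the function $r$ of Lemma 3.1 satisfies $r\le U_t$. The inequality of the means gives

$$U_t(\lambda)\ge\lambda^{ms/N}(1-t+t\lambda)^{1/N}. \tag{3.8}$$

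In what follows $N$ exceeds a sufficiently large absolute constant, and the constants in $O(\cdot)$ are absolute.

*Case 1: $s\ge10^{-3}$ and $E\ge N^{1/4}$.* Take $\sigma=t=s$ and the equally spaced nodes above. Outside their range, (3.6) gives $r\le U_s$, because $1-s\le m/N$. Inside, by (3.7), it suffices that

$$1-s(1-e^{-Y/m})\le\frac mN N^{-1/m}=1-O\Big(\frac{\log N}N\Big).$$

This holds because $Y/m\ge N^{-3/4}$.

*Case 2: $s\ge10^{-3}$ and $E<N^{1/4}$.* Take $\sigma=t=s$. As nodes take all integer multiples of $N^{-1/2}$ in $[-M,M]$, where $M=Y/s+1=O(N^{1/4})$. There are $O(N^{3/4})$ of them, and (3.6) again applies outside their range.

If $|y|\le M$, at least $\sqrt N-2$ nonzero nodes lie within distance $1$ of $y$. Use (3.2) with $y_i=0$, together with $\tanh^2(1/2)<1/4$ and $\psi-1\le\psi\log\psi$. We get

$$\frac{r(\lambda)}{\lambda^s}\le1+4^{2-\sqrt N}e^M\log\psi(y)\le1+\frac{\log\psi(y)}N\le\psi(y)^{1/N}.$$

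By (3.8) this is at most $U_s/\lambda^s$.

*Case 3: $s<10^{-3}$.* Take $t=1/2$ and $\sigma=ms/N+1/(2N)$, so that $1/(2N)\le\sigma\le0.002$. Put $S(y)=N\log(U_{1/2}/\lambda^\sigma)$. From (3.8), and from the first term of $U_{1/2}$, respectively,

$$S(y)\ge\log\cosh\frac y2\ge\frac{|y|}2-1,\qquad S(y)\ge E-2-\frac{|y|}2 . \tag{3.9}$$

Averaging with weights $2/3$ and $1/3$ gives $S\ge(|y|+E)/6-4/3$. Put $L=(\log N)/3$, which we may assume to be at least $16$. Then

$$S(y)\ge\frac{|y|+E}{12}\qquad\text{for } |y|\ge L. \tag{3.10}$$

Let $\varepsilon=1/(12N\sigma)\le1/6$ and $\eta_j=(L+E)(1+\varepsilon)^j-E$. Let $J$ be the first index with $\sigma\eta_J\ge Y+\log2$. As nodes take $0$, repeated $\lfloor N/2\rfloor$ times, and $\pm\eta_0,\dots,\pm\eta_J$.

We first count the nodes. Since $Y+\log2\le E+6L$, we have $(1+\varepsilon)^{J-1}\le6/\sigma$. Also $\log(1+\varepsilon)\ge1/(14N\sigma)$. Thus

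$$2(J+1)\le4+28N\sigma\log(6/\sigma)\le4+0.45N\le N/2,$$

and there are at most $N$ nodes.

For $|y|\le L$ we have $\psi(y)-1\le\cosh y-1\le4e^L\log\cosh(y/2)$ and $|\tanh(y/2)|\le1-N^{-1/3}$. Hence (3.2) with $y_i=0$, and (3.9), give

$$\frac{r(\lambda)}{\lambda^\sigma}\le1+4N^{1/3}(1-N^{-1/3})^{N-3}S(y)\le e^{S(y)/N}.$$

For $L\le|y|\le\eta_J$ there is a node $y_i$ with $0\le y_i-y\le\varepsilon(|y|+E)$. By (3.10),

$$\frac{r(\lambda)}{\lambda^\sigma}\le\psi(y-y_i)\le e^{\sigma\varepsilon(|y|+E)}\le e^{S(y)/N}.$$

For $y\le-\eta_J$ the least node gives $r\le e^{-\sigma\eta_J}\le e^{-Y}/2$. For $y\ge\eta_J$ the greatest node gives $r\le\lambda e^{-(1-\sigma)\eta_J}\le\lambda e^{-Y}/2$. So $r\le U_{1/2}$ everywhere. q.e.d.

The next theorem shows that the constant $m/(m+1)$ cannot be increased, whatever directions are used. It completes the proof of (1.1) and (1.2).

THEOREM 3.3. *For every $k\ge m\ge1$ there are mean vectors and covariance matrices in dimension $k$ for which*

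$$E=B\ge\frac k2-\log(k+1),\qquad B_m\le E_m\le\frac m{m+1}\cdot\frac{k+1}2+\log(4m+4).$$

PROOF. Put masses $p_j=ce^{j-k}$ and $q_j=ce^{-j}$, $j=0,\dots,k$, on the vertices of a simplex in $R^k$. The normalizing constant satisfies $1/2<c<1$. Take the moments of these two distributions. The barycentric coordinates, multiplied by $q_j^{-1/2}$, form a basis as in Lemma 2.1, so $(p,q)$ is a canonical pair. Since $Z$ is convex and $Z(s)=Z(1-s)$, we have $e^{-E}=e^{-B}=c(k+1)e^{-k/2}$.

Let $D$ have at most $m$ columns. A canonical pair $(\tilde p,\tilde q)$ of the reduced problem has at most $N$ components. At $t=q_j/(p_j+q_j)$,

$$H_D(t)\ge H(t)\ge\frac{q_j}{2t}=\frac{p_j}{2(1-t)}.$$

The $l$-th term of the sum (2.3) for $H_D(t)$ is at most $\min\{\tilde q_l/t,\ \tilde p_l/(1-t)\}$. So for each $j$ there is an $l$ with

$$\tilde p_l\ge\frac{p_j}{2N},\qquad\tilde q_l\ge\frac{q_j}{2N}.$$

For fixed $l$, the indices $j$ satisfying these inequalities form an interval. Subdividing if necessary, we find $0=j_0<j_1<\dots<j_N=k+1$ such that a single $l$ serves each block $j_{i-1}\le j<j_i$. Using the two ends of the block, we get for every $\sigma\in(0,1)$ and $i=1,\dots,N$

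$$-\log Z_D(\sigma)\le\sigma(k+1-j_i)+(1-\sigma)j_{i-1}+\log4N. \tag{3.11}$$

Put $\omega_i=\sigma^i(1-\sigma)^{N-i}$ and $\Omega=\omega_1+\dots+\omega_m$. Average (3.11) with weights $\omega_{i-1}+\omega_i=\omega_i/\sigma=\omega_{i-1}/(1-\sigma)$. The numbers $j_1,\dots,j_m$ cancel, and

$$-\log Z_D(\sigma)\le\frac{(k+1)\Omega}{2\Omega+\omega_0+\omega_N}+\log4N .$$

The sequence $\omega_i$ is convex, so $2\Omega\le m(\omega_0+\omega_N)$. The fraction is therefore at most $m(k+1)/(2N)$. q.e.d.

## 4. Miscellanea

We turn to problem (c), where no fixed number of linear functions secures a positive fraction of the exponent in all dimensions.

THEOREM 4.1. *For $1\le m\le k$ we have $K_m\ge(m/k)K$. For each such $m$ and $k$ the constant $m/k$ is the best possible.*

PROOF. Choose coordinates in which both covariance matrices are diagonal. Then $1-H=X/(1+X)$, where

$$X=\sum_{j=1}^kX_j,\qquad X_j(t)=\frac{t(1-t)\delta_j^2}{t(\Sigma_1)_{jj}+(1-t)(\Sigma_2)_{jj}} .$$

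If $D$ selects a set $I$ of coordinates, then $1-H_D\ge\sum_{j\in I}X_j/(1+X)$. Average over all sets $I$ of size $m$ and integrate against $dt/t$. This gives $K_m\ge(m/k)K$.

For the second assertion, let $\Sigma_1$ be the identity, let $\Sigma_2$ be diagonal with entries $\varepsilon_j=\exp(-M^j)$, and let $\delta_j=M^{-j/2}$. We let $M\to\infty$ with $k$ fixed. Uniformly for $0<\varepsilon\le1/2$,

$$\Lambda(\varepsilon)\equiv\int_0^1\frac{(1-t)\,dt}{t+(1-t)\varepsilon}=\frac{\log(1/\varepsilon)-1+\varepsilon}{(1-\varepsilon)^2}=\log\frac1\varepsilon+O(1).$$

Since $X\le\sum\delta_j^2\to0$, we have $K=(1+o(1))\sum\delta_j^2\Lambda(\varepsilon_j)=k+o(1)$.

Without changing the column space of a given $D$, we may assume that its columns are orthonormal and that $D'\Sigma_2D$ is diagonal. The same formulas, applied to the reduced problem, show that $K_D$ is at most the sum of $(d'\delta)^2\Lambda(d'\Sigma_2d)$ over the columns $d$ of $D$.

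For one column write $d'\Sigma_2d=e^{-L}$, so that $L\ge M$. If $M^j\le L-\sqrt L$, then $d_j^2\le e^{-L}/\varepsilon_j\le e^{-\sqrt L}$. The sum of $\delta_j^2$ over the remaining $j$ is at most $\{(L-\sqrt L)(1-1/M)\}^{-1}$. By the Schwarz inequality, $(d'\delta)^2\le(1+o(1))/L$, uniformly in $d$. Each column thus contributes at most $1+o(1)$, and $K_m\le m+o(1)$. q.e.d.

*Remarks.* (i) By (2.5), (2.6) and Theorem 2.1, each of the equalities $E_D=E$, $B_D=B$, $K_D=K$ holds if and only if the column space of $D$ contains every $d(t)$. When $\Sigma_2$ is proportional to $\Sigma_1$, the case solved explicitly in [12], one linear function therefore loses nothing. Suppose instead that, in the coordinates of the last proof, the $k$ variance ratios are distinct and no $\delta_j$ vanishes. Then the $d(t)$ span $R^k$, and every proper reduction loses something.

(ii) For fixed $d\neq0$, the minimum over $t$ of $d'\Sigma_1d/(1-t)+d'\Sigma_2d/t$ is $(\sqrt{d'\Sigma_1d}+\sqrt{d'\Sigma_2d})^2$. Hence $\min_tH(t)$ is Nishi's minimax value $(1+\Delta^2/4)^{-1}$, and (3.5) yields

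$$\frac12\log\Big(1+\frac{\Delta^2}4\Big)\le E_1\le E\le\log\Big(1+\frac{\Delta^2}4\Big).$$

Thus the distance $\Delta$, which settles the problem for one observation, determines the exponent $E$ within a factor of two.
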